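# Fixed-Budget Best Arm Identification under a Small Gap: On a Short Proof of Local Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

An experiment that compares several treatment arms must divide a limited sample among them. Kato, Imaizumi, Ishihara, and Kitagawa (2023) characterize the best division when the gaps between expected outcomes are small. Their main theorem is a variance-dependent lower bound for the probability of misidentification, derived through semiparametric efficiency theory and nonlinear programming. This study proves it from Jensen's inequality, an explicit perturbation of two arms, and one algebraic identity. The proof covers nonparametric models and also quantifies the loss from a suboptimal allocation. We then prove the accompanying upper bound for their two-stage experiment with a Chernoff bound and a union bound.

## 1. Introduction

Experiments such as clinical trials and advertisement tests often end with the choice of one *treatment arm*. Fixed-budget *best arm identification* (BAI) asks how to allocate a given number of samples so that this choice is rarely wrong. With known distributions, large-deviation theory gives the best non-adaptive allocation (Glynn & Juneja, 2004). With unknown distributions, no single experiment can in general match it on every instance (Degenne, 2023).

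Kato et al. (2023), henceforth KIIK, therefore study the *small-gap regime*, in which only the variances matter. Their main theorem (Theorem 4.7) bounds the performance of all consistent and asymptotically invariant experiments and identifies the optimal allocation. Their Theorem 6.2 gives the corresponding guarantee for a two-stage experiment that estimates the variances.

This study gives short, self-contained proofs of both. For the lower bound, one good alternative model suffices, and it can be written down directly. The optimal allocation then follows by comparing a maximum with a weighted average. For the upper bound, the random sample sizes take only polynomially many values, so they can be treated as fixed.

**Organization.** Section 2 sets up the problem, and Section 3 compares our proofs with earlier ones. Section 4 presents the lower bounds, and Section 5 the upper bound. Appendix A examines the assumptions, Appendix B discusses related work, and Appendices C–E contain the remaining proofs.

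## 2. Problem Setting

**Potential outcomes.** There are $K\ge2$ treatment arms. A statistical model $P=(P^1,\dots,P^K)$ lists the distributions of their outcomes $Y^1,\dots,Y^K$. Let $\mathcal P^*$ be a class of models, each having a unique arm of highest mean. The true model is $P_0\in\mathcal P^*$. Unless stated otherwise, we label its best arm as arm 1.

**Experiment.** In each round $t\le T$, an experiment $\pi$ selects an arm $A_t$ using past observations and independent randomization. It then observes a fresh outcome $Y_t$ of that arm. After round $T$, it recommends an arm $\widehat a_T$.

**Probability of misidentification.** Let $\overline R(\pi)$ and $\underline R(\pi)$ be the upper and lower limits, as $T\to\infty$, of
$$-\frac1T\log\mathbb P_{P_0}(\widehat a_T\ne1).$$
An upper bound on $\overline R$ is thus a lower bound for the probability of misidentification.

**Notation.** Under $P_0$, arm $a$ has mean $\mu_a$, variance $\sigma_a^2$, and centered outcome $X_a=Y^a-\mu_a$. Norms and unmarked expectations refer to $P_0$. The gaps are $\Delta_a=\mu_1-\mu_a$ for $a\neq1$, with minimum $\underline\Delta$ and maximum $\overline\Delta$. Let $\mathcal W$ be the set of strictly positive probability vectors on $[K]=\{1,\dots,K\}$, and put
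$$\Omega_{ab}(w)=\frac{\sigma_a^2}{w_a}+\frac{\sigma_b^2}{w_b}\qquad(w\in\mathcal W).$$

**Small-gap regime.** The limit in $T$ is taken first. The gaps then tend to zero as $P_0$ moves in a family $\mathcal P_0\subset\mathcal P^*$, which may be the whole class or a single sequence. All constants and remainders are uniform over $\mathcal P_0$.

## 3. Summary of Main Contributions

Theorem 4.5 contains KIIK's Theorem 4.7, and Theorem 5.1 contains their Theorem 6.2. Corollary 4.6 gives the worst-case bound of their Theorem 4.9, with the allocation in closed form.

The shortest earlier arguments that we know for such lower bounds are parametric (Degenne, 2023; Kato, 2024a;b). Table 1 compares the routes.

*Table 1. Ingredients of the lower bound.*

| Step | KIIK | Parametric route | This study |
|---|---|---|---|
| Alternative model | Tangent sets and efficient influence functions | Infimum over a parametric family | One explicit choice |
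| Divergence | Differentiability in quadratic mean and a likelihood expansion | Exact formula or Fisher-information expansion | One scalar inequality |
| Allocation | Karush–Kuhn–Tucker system | Max–min problem | One identity |
| Nonparametric models | Yes | No | Yes |

We state two conditions that KIIK use in their proofs but omit from their theorems. The class must contain the perturbed models (Assumption 4.3), and the first stage must not overshoot the target allocation (condition (6)). Appendix A shows that neither can simply be dropped. KIIK's intermediate Lemma 4.6 and Proposition 6.1 are neither used nor asserted here.

## 4. Information Theoretic Lower Bounds

### 4.1. Consistent and Asymptotically Invariant Experiments

**Definition 4.1.** An experiment is *consistent* if, under every $Q\in\mathcal P^*$, it recommends the best arm of $Q$ with probability tending to one. It is *asymptotically invariant*, with allocation $w\in\mathcal W$, if
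$$\frac1T\sum_{t=1}^T\mathbb P_Q(A_t=a)\to w_a\qquad\text{for all }Q\in\mathcal P^*,\ a\in[K].$$

### 4.2. Statistical Models

**Assumption 4.2 (Moments).** There are $C_\sigma,M>0$ such that $\sigma_a^2\ge C_\sigma$ and $\|X_a\|_3\le M$ for all $a$ and all $P_0\in\mathcal P_0$.

This follows from conditions (iii) and (iv) of KIIK's local location-shift models (their Definition 4.5). We do not need their Lebesgue densities or their Lipschitz condition.

**Assumption 4.3 (Parametric submodels).** For every $\delta>0$, there is $\theta_0\in(0,\delta]$ with the following property. Each $P_0\in\mathcal P_0$ admits probability distributions
$$\mathrm dP^a_\theta=(1+\theta g^a_\theta)\,\mathrm dP^a_0,\qquad\|g^a_\theta-X_a\|_3\le\delta\qquad(a\in[K],\ |\theta|\le\theta_0),$$
such that $(P^1_{\theta_1},\dots,P^K_{\theta_K})\in\mathcal P^*$ whenever $\theta_1\le0\le\theta_2,\dots,\theta_K$ and its best arm is unique.

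In words, the class allows small tilts roughly in the direction of the outcome. The submodels that KIIK take to lie in $\mathcal P^*$ (their Appendices G.3 and G.9) have this form. The assumption also holds for the Gaussian and Bernoulli classes and for the class of all distributions on a bounded interval (Appendix A).

### 4.3. Localized Lower Bounds

We first compare the best arm with one competitor. The proof is in Appendix C.

**Lemma 4.4 (Pairwise lower bound).** *Under Assumptions 4.2 and 4.3, let $\pi$ be consistent and asymptotically invariant with allocation $w$. For each $a\ne1$, uniformly in $\pi$,*
$$\overline R(\pi)\le(1+o(1))\frac{\Delta_a^2}{2\Omega_{1a}(w)}\qquad\text{as }\Delta_a\to0.$$

Put $s=(\sum_{a\ne1}\sigma_a^2)^{1/2}$ and $S=\sigma_1+s$. KIIK's target allocation ratio is
$$w_1^*=\frac{\sigma_1}{S},\qquad w_a^*=\frac{\sigma_a^2}{sS}\quad(a\ne1).\tag{1}$$
We measure the departure from it by $\chi^2(w)=\sum_b(w_b-w_b^*)^2/w_b$.

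**Theorem 4.5 (Localized lower bound).** *Under the conditions of Lemma 4.4, as $\overline\Delta\to0$,*
$$\overline R(\pi)\le\frac{(1+o(1))\,\overline\Delta^2}{2S^2(1+\chi^2(w))}\le\frac{\overline\Delta^2}{2\Big(\sigma_1+\sqrt{\sum_{a\ne1}\sigma_a^2}\Big)^2}+o\big(\overline\Delta^2\big).\tag{2}$$
*Moreover, $w^*$ is the unique maximizer of $\min_{a\ne1}1/(2\Omega_{1a}(w))$ over $\mathcal W$, and the maximum is $1/(2S^2)$.*

*Proof.* The weights $\sigma_a^2/s^2$, $a\ne1$, sum to one, so
$$\max_{a\ne1}\Omega_{1a}(w)\ge\sum_{a\ne1}\frac{\sigma_a^2}{s^2}\,\Omega_{1a}(w)=S^2\sum_{b\in[K]}\frac{(w_b^*)^2}{w_b}=S^2\big(1+\chi^2(w)\big).\tag{3}$$
Applying Lemma 4.4 to a maximizing arm gives (2). The last assertion follows from (3), because $\Omega_{1a}(w^*)=\sigma_1S+sS=S^2$ for every $a\ne1$. □

### 4.4. Target Allocation Ratio without a Hypothetical Best Treatment Arm

To use (1), an experimenter must nominate a *hypothetical best treatment arm* to play the role of arm 1. Without one, every pair of arms matters. In this subsection, the labels are fixed and any arm may be the best.

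Let $V=\sum_a\sigma_a^2$, and let $m$ be an arm of largest variance. Define $w^\dagger$ and $\Omega^\dagger$ by
$$\begin{cases}w^\dagger_a=\sigma_a^2/V,\quad\Omega^\dagger=2V&\text{if }\sigma_m^2\le V/2,\\[2pt] w^\dagger\text{ is (1) with }m\text{ as arm }1,\quad\Omega^\dagger=\big(\sigma_m+\sqrt{V-\sigma_m^2}\big)^2&\text{if }\sigma_m^2\ge V/2.\end{cases}\tag{4}$$
The two cases agree when $\sigma_m^2=V/2$, so $w^\dagger$ is continuous in the variances.

**Corollary 4.6 (Worst-case lower bound).** *The function $\max_{a\ne b}\Omega_{ab}(w)$ has minimum $\Omega^\dagger$ over $\mathcal W$, attained only at $w^\dagger$.*

*Suppose further that the conditions of Lemma 4.4 hold and that the variances tend to fixed limits as $\overline\Delta\to0$. Evaluate $\Omega^\dagger$ at these limits. Then there is an arm $b$, depending on $\pi$, such that along true models with best arm $b$,*
$$\overline R(\pi)\le\frac{\overline\Delta^2}{2\Omega^\dagger}+o\big(\overline\Delta^2\big).$$

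The proof is in Appendix D. KIIK describe their Theorem 4.9 as a worst-case bound but print a supremum over models. It must be read as an infimum (Appendix A).

## 5. The TS-EBA Experiment

### 5.1. Sampling and Recommendation Rules

Fix $r\in(0,1)$, $w^{(1)}\in\mathcal W$, and a continuous map $W:(0,\infty)^K\to\mathcal W$ from variances to target allocations. The two maps of interest are (1), with the hypothetical best arm as arm 1, and (4). The two-stage (TS) experiment with the empirical best arm (EBA) recommendation runs as follows.

1. **Stage 1.** Draw each arm once, and then draw arms independently from $w^{(1)}$ until round $\lceil rT\rceil$. Compute the vector $\widehat v$ of empirical variances.
2. **Stage 2.** Draw the remaining arms independently from the probability vector $q(\widehat v)$, where
$$q_a(v)\propto\max\{W_a(v)-rw_a^{(1)},0\}.\tag{5}$$
If some $\widehat v_a=0$, use any probability vector.
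3. **Recommendation.** Return an arm with the largest sample average over both stages.

The normalizing sum in (5) is at least $1-r$, so $q$ is continuous. Whenever $(W(v)-rw^{(1)})/(1-r)$ is a probability vector, it equals $q(v)$. This is KIIK's rule of completing Stage 1 to the target allocation, written so that the probabilities sum to one.

### 5.2. Probability of Misidentification and Asymptotic Optimality

**Theorem 5.1 (Upper bound).** *Let $w=W(\sigma_1^2,\dots,\sigma_K^2)$. Suppose that there are $C_\sigma,B>0$ such that, for all $a$ and all $P_0\in\mathcal P_0$, we have $\sigma_a^2\ge C_\sigma$, $\mathbb E\exp(X_a^2/B^2)\le2$, and*
$$rw_a^{(1)}\le w_a.\tag{6}$$
*Then, as $\underline\Delta\to0$,*
$$\underline R(\text{TS-EBA})\ge\min_{a\ne1}\frac{\Delta_a^2}{2\Omega_{1a}(w)}-o\big(\underline\Delta^2\big).$$

The proof is in Appendix E. Replacing each $\Delta_a$ by $\underline\Delta$ gives KIIK's Theorem 6.2. The tail condition follows from their moment condition and also admits Gaussian outcomes (Appendix A). Condition (6) holds for small $r$, since the variances lie in a compact set.

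If the hypothetical best arm is the true one, the map (1) gives $\underline R\ge\underline\Delta^2/(2S^2)-o(\underline\Delta^2)$. Whichever arm is best, the map (4) gives $\underline R\ge\underline\Delta^2/(2\Omega^\dagger)-o(\underline\Delta^2)$. These agree with the bounds of Theorem 4.5 and Corollary 4.6 when $\underline\Delta/\overline\Delta\to1$.

## 6. Conclusion

We proved KIIK's localized lower bound by tilting two arms and averaging over the competitors of the best arm. The averaging also shows that an allocation $w$ reduces the bound on the exponent by the factor $1+\chi^2(w)$. The upper bound for the two-stage experiment reduces to a Chernoff bound with fixed sample sizes.

## References

Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

Barrier, A., Garivier, A., and Stoltz, G. On best-arm identification with a fixed budget in non-parametric multi-armed bandits. In *Algorithmic Learning Theory*, 2023.

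Degenne, R. On the existence of a complexity in fixed budget bandit identification. In *Conference on Learning Theory*, 2023.

Dunnett, C. W. A multiple comparison procedure for comparing several treatments with a control. *Journal of the American Statistical Association*, 50:1096–1121, 1955.

Glynn, P. and Juneja, S. A large deviations perspective on ordinal optimization. In *Winter Simulation Conference*, 2004.

Goldberger, M. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.

Hahn, J., Hirano, K., and Karlan, D. Adaptive experimental design using the propensity score. *Journal of Business and Economic Statistics*, 2011.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Kato, M. Locally optimal fixed-budget best arm identification in two-armed Gaussian bandits with unknown variances. arXiv:2312.12741, 2023.

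Kato, M. Worst-case optimal multi-armed Gaussian best arm identification with a fixed budget. arXiv:2310.19788, 2024a.

Kato, M. Generalized Neyman allocation for locally minimax optimal best-arm identification. arXiv:2405.19317, 2024b.

Kato, M., Imaizumi, M., Ishihara, T., and Kitagawa, T. Fixed-budget hypothesis best arm identification: On the information loss in experimental design. icml.cc/virtual/2023/26484, 2023.

Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1):1–42, 2016.

Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Li, Z. and Wan, Y. Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669, 2026.

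van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 1998.

Wong, W. K. and Zhu, W. Optimum treatment allocation rules under a variance heterogeneity model. *Statistics in Medicine*, 27(22):4581–4595, 2008.

Wu, D. and Zhou, E. Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv preprint, 2018.

## A. Examples and the Role of the Assumptions

**Example (KIIK's submodels).** Their marginals are linear tilts by the centered truncation
$$g^a=Y^a\mathbb 1[|Y^a|<\tau]-\mathbb E\big[Y^a\mathbb 1[|Y^a|<\tau]\big].$$
Here $\|g^a-X_a\|_3\le2(\mathbb E|Y^a|^4/\tau)^{1/3}$, and their class has bounded fourth moments. Assumption 4.3 therefore holds with $\tau$ large and $\theta_0<1/(2\tau)$ small.

**Example (Bounded outcomes).** For distributions on $[-1,1]$, take $g^a_\theta=X_a$ and $\theta_0<1/2$. This tilt preserves null sets, so it also maps Bernoulli distributions to Bernoulli distributions.

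**Example (Gaussian outcomes with fixed variances).** Shifting the mean by $\theta\sigma_a^2$ gives $1+\theta g_\theta^a=\exp(\theta X_a-\theta^2\sigma_a^2/2)$. The inequality $|e^z-1-z|\le z^2e^{|z|}$ yields $\|g^a_\theta-X_a\|_3=O(|\theta|)$.

**The class must contain alternatives.** Let arm 1 have density $(1+\theta y)/2$ on $[-1,1]$, with $0<\theta\le1/2$, and let the other arms be uniform on $[-1,1]$. This class has the regularity of KIIK's Definition 4.5 and arbitrarily small gaps. Sampling uniformly and always recommending arm 1 is consistent and invariant on it, yet never errs.

**Stage 1 must not overshoot.** Consider Gaussian models with fixed variances and the map (1). If (6) fails, TS-EBA is consistent and invariant with an allocation different from $w^*$. By Theorem 4.5, it then misses the constant $1/(2S^2)$ at equal gaps.

**The moment condition.** KIIK assume $\mathbb E|Y^a|^\gamma<C$ for all $\gamma\in\mathbb N$. This forces $|Y^a|\le1$ almost surely and so implies the tail condition of Theorem 5.1.

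If $C$ may depend on $\gamma$, our lower bound still applies, but the upper bound is false. Take $K=2$, arm 1 as above, and a centered standard lognormal arm 2. A first outcome of arm 2 above $3T$ forces an error, and it has probability $e^{-O(\log^2T)}$.

**The worst case is an infimum.** For three Gaussian arms with unit variances and equal gaps $\Delta$, non-adaptive sampling with (1) has exponent $\Delta^2/(2(1+\sqrt2)^2)$. This exceeds $\Delta^2/12=\Delta^2/(2\Omega^\dagger)$, so the bound in Corollary 4.6 cannot hold for every best arm.

## B. Related Work

Change-of-measure bounds for bandits go back to Lai & Robbins (1985). Step 1 of Appendix C reproves the fixed-budget inequality of Kaufmann et al. (2016) by the usual Jensen argument for the Donsker–Varadhan inequality. Barrier et al. (2023) give nonparametric bounds in terms of Kullback–Leibler (KL) divergences. Degenne (2023) and Goldberger (2026) study exponential families and the limits of adaptation at fixed gaps.

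Apart from KIIK, the closest results are those of Kato (2024a;b). The first treats Gaussian outcomes with known variances. The second treats a minimax criterion for smooth parametric families whose Fisher information is the inverse variance.

Linear tilts are a standard device (van der Vaart, 1998, Chapter 25). The direction of our tilt is the one that KIIK derive from the efficient influence function, and the weights in (3) are proportional to their Lagrange multipliers. Our simplification is that both can be checked directly, without the theory used to find them. For equal variances, (1) is the square-root rule of Dunnett (1955). Allocation under unequal variances is a classical design problem (see, e.g., Wong & Zhu, 2008), and we claim no priority for the formula (4).

The two-stage design follows Hahn et al. (2011). The idea that variance estimation is negligible under a small gap appears in KIIK and in Kato (2023), who analyzes an augmented inverse probability weighting estimator. Wu & Zhou (2018) and Li & Wan (2026) use a first stage proportional to the budget to obtain exponential decay. A union bound over sample counts is a familiar tool in bandit analysis (Auer et al., 2002).

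## C. Proof of the Pairwise Lower Bound (Lemma 4.4)

**Step 1: Change of measure.** Let $Q\in\mathcal P^*$ have a best arm other than 1, with every $\mathrm{KL}(Q^b,P_0^b)$ finite. The likelihood ratio of the observed history is $L=\prod_t(\mathrm dQ^{A_t}/\mathrm dP_0^{A_t})(Y_t)$. Conditioning each term of $\log L$ on $A_t$ gives
$$\mathbb E_Q\log L=\sum_b\sum_t\mathbb P_Q(A_t=b)\,\mathrm{KL}(Q^b,P_0^b).$$

Let $\mathcal E=\{\widehat a_T\ne1\}$ and $p=\mathbb P_{P_0}(\mathcal E)$. By consistency, $\mathbb P_Q(\mathcal E)\to1$, and hence $p>0$ for large $T$. Let $h=1/p$ on $\mathcal E$ and $h=1$ elsewhere. By Jensen's inequality,
$$\mathbb P_Q(\mathcal E)\log\frac1p-\mathbb E_Q\log L=\mathbb E_Q\log\frac hL\le\log\mathbb E_{P_0}h\le\log2.$$
Dividing by $T$ and using invariance, we obtain
$$\overline R(\pi)\le\sum_bw_b\,\mathrm{KL}(Q^b,P_0^b).\tag{7}$$

**Step 2: One tilt.** For $u\ge-1$,
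$$(1+u)\log(1+u)-u\le\tfrac12u^2+\tfrac12|u|^3.\tag{8}$$
For $u\ge0$, the left side vanishes at zero together with its derivative, and its second derivative is at most one. For $u<0$, it equals $\sum_{k\ge2}|u|^k/(k(k-1))$, and the coefficients with $k\ge3$ sum to $1/2$.

Fix $\eta\in(0,1)$, and write $g=g^b_\theta$ for a tilt in Assumption 4.3. It shifts the mean of arm $b$ by $\theta\,\mathbb E[X_bg]$. Apply the Cauchy–Schwarz inequality, and then (8) with the mean-zero variable $u=\theta g$. For $\delta$ small in terms of $\eta$, $C_\sigma$, and $M$, this gives
$$\mathbb E[X_bg]\ge\sigma_b^2-M\delta>\frac{\sigma_b^2}{1+\eta},\tag{9}$$
$$\mathrm{KL}(P^b_\theta,P^b_0)\le\frac{\theta^2}{2}\Big((\sigma_b+\delta)^2+\delta(M+\delta)^3\Big)\le(1+\eta)\frac{\theta^2\sigma_b^2}{2}.\tag{10}$$

**Step 3: The alternative.** Write $\Omega=\Omega_{1a}(w)$ and $\lambda=(1+\eta)\Delta_a/\Omega$. Let $Q$ tilt only arms 1 and $a$, with
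$$\theta_1=-\lambda/w_1,\qquad\theta_a=\lambda/w_a.$$
Since $w_1\Omega$ and $w_a\Omega$ are at least $C_\sigma$, these tilts are available whenever $\Delta_a\le C_\sigma\theta_0/2$. By (9), they reduce the difference between the two means by more than $\lambda\Omega/(1+\eta)=\Delta_a$. Thus arm $a$ beats arm 1 under $Q$. If $Q$ has a unique best arm, (7) and (10) give
$$\overline R(\pi)\le(1+\eta)\frac{\lambda^2\Omega}{2}=(1+\eta)^3\frac{\Delta_a^2}{2\Omega}.$$
Otherwise, some arm $b\notin\{1,a\}$ ties for best. Tilting it by $\theta_b>0$ makes it the unique best arm, and letting $\theta_b\downarrow0$ in (7) gives the same bound. Since $\eta$ is arbitrary and $\theta_0$ depends on neither $P_0$ nor $\pi$, the lemma follows. □

## D. Proof of Corollary 4.6

Suppose that $\sigma_m^2\ge V/2$, and use the notation of (1) with $m$ as arm 1. By (3), every $w\ne w^\dagger$ has a pair with value above $S^2=\Omega^\dagger$. At $w^\dagger$, pairs containing $m$ have value $S^2$. The other pairs have value $2sS\le S^2$, because $s\le\sigma_m$.

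Suppose instead that $\sigma_m^2\le V/2$. Let $x\ge y$ be the two largest of the numbers $\sigma_a^2/w_a$, with $x$ attained at arm $j$. Since $\sigma_j^2\le V/2$,
$$1=\sum_aw_a\ge\frac{\sigma_j^2}{x}+\frac{V-\sigma_j^2}{y}\ge\frac V2\Big(\frac1x+\frac1y\Big)\ge\frac{2V}{x+y}.$$
Hence $\max_{a\ne b}\Omega_{ab}(w)=x+y\ge2V$. Equality holds exactly when all the $\sigma_a^2/w_a$ coincide, that is, at $w^\dagger$.

Finally, given the allocation $w$ of $\pi$, choose a pair with $\Omega_{ba}(w)\ge\Omega^\dagger$ at the limiting variances. Apply Lemma 4.4 with best arm $b$ and competitor $a$. □

## E. Proof of the Upper Bound (Theorem 5.1)

Generate independent i.i.d. sequences of outcomes in advance, one for each arm. The $n$th draw of an arm reveals the $n$th entry of its sequence. This leaves the law of the experiment unchanged (Lattimore & Szepesvári, 2020, Section 4.6). Let $\overline X_{a,n}$ be the average of the first $n$ centered entries of arm $a$, and let $N_a$ be its total number of draws.

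If $\mathbb EZ=0$ and $\mathbb Ee^{|Z|/\beta}\le2e$, the exponential series gives
$$\log\mathbb Ee^{\theta Z}\le\mathbb Ee^{\theta Z}-1\le\tfrac12\theta^2\,\mathbb EZ^2+2e|\beta\theta|^3\qquad(|\theta|\le1/\beta).\tag{11}$$
The tail condition implies $\sigma_a^2\le B^2$. Thus (11) applies to $Z=X_a$ with $\beta=B$, and to $Z=X_a^2-\sigma_a^2$ with $\beta=B^2$. By Markov's inequality, an average of $n$ copies of either variable exceeds $\delta$ in absolute value with probability at most $2e^{-c'n}$, where $c'>0$ depends only on $\delta$ and $B$.

We also use the inequality of Hoeffding (1963): a binomial variable with $n$ trials falls at least $x>0$ below its mean with probability at most $e^{-2x^2/n}$.

Fix $\eta\in(0,1)$, and put $T'=(1-\eta)T$.

**Step 1: Every arm receives nearly its share.** Fix a small $\delta>0$. For large $T$, the following statements hold for every $a$ outside an event of probability at most $e^{-cT}$, where $c>0$ does not depend on $P_0$.

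1. Stage 1 draws arm $a$ at least $(1-\delta)rw_a^{(1)}T$ times, by Hoeffding's inequality.
2. For every $n$ between this number and $T$, the averages of $X_a$ and $X_a^2-\sigma_a^2$ over the first $n$ entries lie in $[-\delta,\delta]$, by a union bound over $n$.
3. Stage 2 draws arm $a$ at least $((1-r)q_a(\widehat v)-\delta)T$ times, by Hoeffding's inequality conditional on Stage 1.

The first two statements give $|\widehat v_a-\sigma_a^2|\le\delta+\delta^2$. On the compact set $[C_\sigma/2,2B^2]^K$, the map $q$ is uniformly continuous and the coordinates of $W$ are bounded away from zero. By (6),
$$rw^{(1)}+(1-r)\,q(\sigma_1^2,\dots,\sigma_K^2)=w.$$
We can therefore choose $\delta$, depending on $\eta$ but not on $P_0$, so that the three statements imply $N_a\ge w_aT'$ for all $a$.

**Step 2: Fixed sample sizes.** Let
$$\rho=\min_{a\ne1}\frac{\Delta_a^2}{2\Omega_{1a}(w)}\le\frac{\underline\Delta^2}{2C_\sigma}.$$
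Fix $a\ne1$ and integers $n_1\ge w_1T'$ and $n_a\ge w_aT'$. Put $\lambda=\sqrt{2\rho/\Omega_{1a}(w)}$, so that $\lambda\Delta_a\ge2\rho$.

Apply Markov's inequality to $\exp\{\lambda T'(\overline X_{a,n_a}-\overline X_{1,n_1})\}$. Each outcome of arm $b\in\{1,a\}$ enters with a coefficient $\theta$ satisfying $|\theta|\le\lambda/w_b=O(\underline\Delta)$. For small $\underline\Delta$, the right side of (11) is then at most $(1+\eta)\theta^2\sigma_b^2/2$. Hence
$$\begin{aligned}\log\mathbb P_{P_0}\big(\overline X_{a,n_a}-\overline X_{1,n_1}\ge\Delta_a\big)&\le-\lambda T'\Delta_a+(1+\eta)\frac{(\lambda T')^2}{2}\Big(\frac{\sigma_1^2}{n_1}+\frac{\sigma_a^2}{n_a}\Big)\\&\le-2\rho T'+(1+\eta)\rho T'=-(1-\eta)^2\rho T.\end{aligned}$$

**Step 3: Union bound.** An error requires $\overline X_{a,N_a}-\overline X_{1,N_1}\ge\Delta_a$ for some $a\ne1$. The triple $(a,N_1,N_a)$ has at most $KT^2$ possible values, so for large $T$,
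$$\mathbb P_{P_0}(\widehat a_T\ne1)\le e^{-cT}+KT^2e^{-(1-\eta)^2\rho T}.$$
The constant $c$ does not depend on the gaps, whereas $\rho\to0$. Thus $\underline R\ge(1-\eta)^2\rho$ for all sufficiently small $\underline\Delta$. Since $\eta$ is arbitrary and $\rho=O(\underline\Delta^2)$, the theorem follows. □
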